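# The Most and Least Entangled Eigenstates of Invariant Random Quadratic Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianchi, Hackl and Kieburg computed the Page curve $\langle S_A\rangle_{\rm G}$ of fermionic Gaussian states. They observed that it is the mean entanglement entropy of each eigenstate of an $O(2N)$-invariant random quadratic Hamiltonian with nondegenerate spectrum. We ask how far from this curve the most and the least entangled of the $2^N$ eigenstates of one such Hamiltonian lie. For a subsystem of $N_A=fN$ modes with $\sqrt N\ll N_A\le N/2$, we prove that their entropies are $\langle S_A\rangle_{\rm G}\pm(1+o(1))\mathcal P_f\sqrt N$ in probability. Here $\mathcal P_f$ is the Parisi ground state energy of an explicit mixed $p$-spin glass, whose squared couplings are the terms of the known series for the entropy variance. At fixed $f$, we also find the exponential growth rate of the number of eigenstates that deviate by more than $u\sqrt N$. It is Gaussian in $u$ up to an explicit threshold and strictly smaller beyond it. Finally, for $1\ll N_A\ll\sqrt N$ the two extremal entropies are $N_A\log2-o(1)$ and $N_A\log 2-\frac1{2\pi}+o(1)$.

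*Introduction*.—The entanglement of highly excited eigenstates distinguishes free fermions from interacting chaotic systems. The benchmark for the latter is Page's average over all pure states [1]. Random quadratic Hamiltonians have a smaller volume-law coefficient [2,3]. Bianchi, Hackl and Kieburg [4] supplied the matching benchmark, namely the exact average over pure fermionic Gaussian states and the limit of the variance (see [5] for a review). They also pointed out that each eigenstate of an $O(2N)$-invariant random quadratic Hamiltonian is a uniformly distributed Gaussian state.

This observation concerns one eigenstate at a time. A single Hamiltonian has $2^N$ eigenstates, all built from the same orthogonal matrix, and their entropies are dependent. In this letter we determine the largest and the smallest of these entropies.

Other work on a single random state has produced the exact variance [6] and, with number conservation, large deviation results [7] and concentration inequalities [8]. Concentration and a union bound can control all eigenstates at once, as in the volume law of Nanda and Wang for the quartic Sachdev–Ye–Kitaev model [9]. In our problem this argument confines the entropies to within $O(\sqrt N)$ of the average, but it does not decide whether that order is attained. Łydżba, Mierzejewski, Rigol and Vidmar [10] found exponentially many outlying eigenstates for one-body observables, which are linear in the occupation numbers. The entropy is nonlinear in them, and to our knowledge its extremes have not been computed.

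We show that the entropy of a large subsystem, viewed as a function of the occupation numbers, has the same free energies as a mean-field spin glass. The proof adapts two known ideas. Chebyshev statistics are approximate eigenfunctions of a diffusion generator, as used by Lambert, Ledoux and Webb [11]. Maxima can be compared by interpolation, as done by Chatterjee [12] and, for non-Gaussian fields, by Nourdin, Peccati and Viens [13]. The main task is to obtain the necessary estimates for all $4^N$ pairs of eigenstates simultaneously, and uniformly in the subsystem size.

*The edges of the Page curve*.—We first recall the setting of [4]. Take Majorana operators with $\hat\chi_j^2=\frac12$ and

$$\hat H=\frac{\rm i}2\sum_{j,k=1}^{2N}h_{jk}\hat\chi_j\hat\chi_k,\qquad MhM^\intercal=\bigoplus_{i=1}^N\begin{pmatrix}0&\omega_i\\-\omega_i&0\end{pmatrix},\quad\omega_i\geq0.\tag{1}$$

We assume throughout that the real antisymmetric matrix $h$ has an $O(2N)$-invariant law and that $\hat H$ is almost surely nondegenerate. Independent, identically distributed centered Gaussian couplings are an example. We can then take $M$ to be Haar distributed and independent of the $\omega_i$.

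The eigenstates are labeled by $\sigma\in\{\pm1\}^N$ and have energies $E_\sigma=\frac12\sum_i\omega_i\sigma_i$. Their complex structures $J_\sigma$ are given by

$${\rm i}J_\sigma=M^\intercal Z_\sigma M,\qquad Z_\sigma=\bigoplus_{i=1}^N\sigma_i\begin{pmatrix}0&-{\rm i}\\{\rm i}&0\end{pmatrix}.$$

Fix a subsystem of $N_A=fN\le N/2$ modes, and let $\pm{\rm i}x_j$ be the eigenvalues of the corresponding $2N_A\times2N_A$ block $[J_\sigma]_A$. The entanglement entropy is

$$S_A(\sigma)=\sum_{j=1}^{N_A}s(x_j),\qquad s(x)=\log2-\sum_{m\ge1}\frac{x^{2m}}{2m(2m-1)}.\tag{2}$$

Its mean is $\langle S_A\rangle_{\rm G}$ for every $\sigma$. We write

$$Y_\sigma=S_A(\sigma)-\langle S_A\rangle_{\rm G},\qquad q_{\sigma\tau}=\frac1N\sum_i\sigma_i\tau_i,\qquad\delta=\frac{N_A}{\sqrt N}=f\sqrt N.$$

Limits of random quantities are meant in probability.

In [4], the limiting variance $\frac12(f+f^2+\log(1-f))$ is obtained from a series $\sum_{l,k\ge0}\bar s_{lk}^{\,2}$ whose summand depends only on $m=l+k+1$. Weighting this summand by $q^{2m}$ defines

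$$\xi_f(q)=\sum_{m\ge1}\gamma_m^2q^{2m},\qquad\gamma_m=\Big(\frac f{1-f}\Big)^m\frac{2m+1-4fm}{2\sqrt m\,(4m^2-1)}.\tag{3}$$

Thus $\xi_f(1)$ is the limiting variance. We will show that, as $\delta\to\infty$ and uniformly in $\sigma,\tau$,

$$\mathbb E[Y_\sigma Y_\tau]=\xi_f(q_{\sigma\tau})+o(f^2).\tag{4}$$

Let $G_\sigma=\sum_m\gamma_mG^{(m)}_\sigma$, where the $G^{(m)}$ are independent centered Gaussian fields with covariance $q_{\sigma\tau}^{2m}$. Then $\sqrt N G_\sigma$ is the Hamiltonian of a mixed even $p$-spin glass. Given a compactly supported probability measure $\nu$, its Parisi free energy [14] is

$$\phi_f(\beta,t)=\inf_\zeta\Big\{\int v_\zeta(0,\tfrac{t\omega}2)\,d\nu(\omega)-\frac{\beta^2}2\int_0^1q\,\xi_f''(q)\zeta(q)\,dq\Big\}.\tag{5}$$

Here $\zeta:[0,1]\to[0,1]$ runs over nondecreasing step functions, and $v=v_\zeta(q,x)$ solves

$$\partial_qv=-\tfrac12\beta^2\xi_f''(q)\,(v_{xx}+\zeta v_x^2),\qquad v(1,x)=\log(2\cosh x).$$

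At $t=0$ the measure $\nu$ plays no role. We set $\mathcal P_f=\lim_{\beta\to\infty}\phi_f(\beta,0)/\beta$.

Our main result is that, whenever $\sqrt N\ll N_A\le N/2$,

$$\boxed{\begin{aligned}\max_\sigma S_A(\sigma)&=\langle S_A\rangle_{\rm G}+(1+o(1))\,\mathcal P_f\sqrt N,\\ \min_\sigma S_A(\sigma)&=\langle S_A\rangle_{\rm G}-(1+o(1))\,\mathcal P_f\sqrt N.\end{aligned}}\tag{6}$$

Let $P_*\approx0.7632$ [15] be the ground state constant of the Sherrington–Kirkpatrick model, whose covariance function is $q^2/2$. Then

$$P_*\sqrt{2\xi_f(1)}\le\mathcal P_f\le P_*\sqrt{\xi_f'(1)}.\tag{7}$$

In particular $\mathcal P_f\sim P_*f/\sqrt2$ as $f\to0$. At $f=\frac12$ we have $2\xi_f(1)=\frac34-\log2$ and $\xi_f'(1)=(\pi^2-8)/32$, which places $\mathcal P_{1/2}$ between $0.181$ and $0.185$.

We can also count the eigenstates between the two edges. Let $N_A/N\to f\in(0,\frac12]$. For $0\le u<\mathcal P_f$ and either sign,

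$$\frac1N\log\#\{\sigma:\pm Y_\sigma>u\sqrt N\}\to\Sigma_f(u)=\inf_{\beta\in\mathbb R}\,[\phi_f(\beta,0)-\beta u].\tag{8}$$

This rate satisfies

$$\Sigma_f(u)\le\log2-\frac{u^2}{2\xi_f(1)},\quad\text{with equality exactly for}\quad u\le u_c=\frac{\xi_f(1)}{\sqrt2\,\gamma_1}.\tag{9}$$

At $f=\frac12$ the threshold is $u_c\approx0.1206$.

To resolve the count in energy, assume in addition that the empirical law of the $\omega_i$ converges to $\nu$ in the Wasserstein-1 distance. For Gaussian couplings of variance $1/(2N)$, this holds with the quarter-circle law. Define

$$\Sigma_f(u,e)=\inf_{\beta,t\in\mathbb R}[\phi_f(\beta,t)-\beta u-te],\qquad\mathcal K_f=\{(u,e):\Sigma_f(u,e)\ge0\}.\tag{10}$$

Then the scatter plot of the $2^N$ points $(Y_\sigma/\sqrt N,E_\sigma/N)$ converges in Hausdorff distance to the compact convex set $\mathcal K_f$. An open convex set $O$ that meets $\mathcal K_f$ contains $\exp(N\sup_O\Sigma_f+o(N))$ of the points.

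Below the scale $\sqrt N$ the answer changes. For $1\ll N_A\ll\sqrt N$ we find

$$\max_\sigma S_A(\sigma)=N_A\log2-o(1),\qquad\min_\sigma S_A(\sigma)=N_A\log2-\frac1{2\pi}+o(1).\tag{11}$$

The results for $N_A\gg\sqrt N$ come from one comparison. For $\lambda>0$ and deterministic real numbers $b_\sigma$, put

$$\Phi_{\lambda,b}(y)=\frac1\lambda\log\sum_\sigma e^{\lambda(y_\sigma+b_\sigma)},\qquad\Phi_{\infty,b}(y)=\max_\sigma\,(y_\sigma+b_\sigma).$$

As $\delta\to\infty$, uniformly in $f\le\frac12$, $\lambda\in(0,\infty]$ and $b$,

$$\mathbb E\,\big|\Phi_{\lambda,b}(\pm Y)-\mathbb E\,\Phi_{\lambda,b}(G)\big|=o(\delta).\tag{12}$$

We first prove (12) and (4), then deduce (6)–(10), and finally prove (11).

*Gradient bounds*.—Set $n=2N$, and assume $\delta\ge1$ until we turn to small subsystems. We write $C_0$ for absolute constants. Constants $C$ and $O(\cdot)$ may depend on the degrees of the polynomials involved, but never on $N$, $N_A$, $\sigma$ or $\tau$.

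Let $P$ project onto the $2N_A$ coordinates of the subsystem, and define

$$\Pi=MPM^\intercal,\qquad X_\sigma=\Pi Z_\sigma\Pi.$$

On the range of $\Pi$, the eigenvalues of $X_\sigma$ are $\pm x_j$. Only $\Pi$ matters, so we may take $M$ Haar distributed on $SO(n)$. We drop the label $\sigma$ when one eigenstate is involved. Note that $Z^2=1$, $Z^\intercal=-Z$ and $X^\intercal=-X$.

Let $\Omega$ run over the matrices $e_je_k^\intercal-e_ke_j^\intercal$ with $j<k$. Let $\partial_\Omega$ be the derivative along $e^{t\Omega}M$, so that $\partial_\Omega\Pi=[\Omega,\Pi]$. Put

$$\mathcal L=\sum_\Omega\partial_\Omega^2,\qquad\Gamma(F,F')=\sum_\Omega\partial_\Omega F\,\partial_\Omega F',\qquad|\nabla F|^2=\Gamma(F,F).$$

Invariance of the Haar measure gives $\mathbb E\,\partial_\Omega F=0$ and $\mathbb E[(-\mathcal LF)F']=\mathbb E\,\Gamma(F,F')$. Sums over $\Omega$ are evaluated with

$$\sum_\Omega\Omega B\Omega=B^\intercal-\operatorname{Tr}B,\qquad\sum_\Omega\operatorname{Tr}(\Omega B)\operatorname{Tr}(\Omega B')=\operatorname{Tr}(B^\intercal B')-\operatorname{Tr}(BB').\tag{13}$$

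The Haar measure on $SO(n)$ satisfies a logarithmic Sobolev inequality with constant $O(1/n)$ [16, Sec. 4.4]. By the moment bound of Aida and Stroock [17], every Lipschitz function therefore obeys

$$\|F-\mathbb EF\|_\ell\le C_0\sqrt{\ell/N}\;\big\||\nabla F|\big\|_\ell\qquad(\ell\ge2),\tag{14}$$

where $\|\cdot\|_\ell$ is the $L^\ell$ norm. Taking $\ell$ of order $N$ will control all pairs of eigenstates, because any family of at most $4^N$ random variables satisfies

$$\mathbb E\max_j|F_j|\le4\max_j\|F_j\|_N.\tag{15}$$

The off-diagonal entries of $J_\sigma$ have mean square $1/(n-1)$. Hence $\mathbb E\operatorname{Tr}X^2=2N_A(2N_A-1)/(n-1)\le2\delta^2$. The Hilbert–Schmidt norm $|X|_{\rm HS}$ is a $C_0$-Lipschitz function of $M$, so (14) gives

$$\big\||X|_{\rm HS}\big\|_{2N}\le C_0\delta.\tag{16}$$

For an even polynomial $g$, differentiating $\operatorname{Tr}X^k=\operatorname{Tr}(\Pi Z)^k$ and using (13) yields

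$$\partial_\Omega\operatorname{Tr}g(X)=\operatorname{Tr}\big(\Omega\,[g'(X),Z]\big),\qquad|\nabla\operatorname{Tr}g(X)|^2=4\operatorname{Tr}\big[(1-X^2)g'(X)^2\big].\tag{17}$$

Write $p_k=\operatorname{Tr}X^k$, with the convention $X^0=\Pi$, and $\tilde p_k=p_k-\mathbb Ep_k$. Odd traces vanish. Equations (14), (16) and (17) imply

$$\|\tilde p_k\|_{2N}\le C\delta,\qquad\|\tilde p_k\|_4\le Cf.\tag{18}$$

*Chebyshev modes*.—Let $r^2=f(1-f)$, and define rescaled Chebyshev polynomials by $T_k(z+r^2/z)=z^k+(r^2/z)^k$ for $k\geq1$. They are monic, and their coefficients are polynomials in $r^2$. For even $k\ge2$ put

$$F_k(\sigma)=\operatorname{Tr}T_k(X_\sigma)-\mathbb E\operatorname{Tr}T_k(X_\sigma).$$

We claim that

$$-\mathcal LF_k=2nkF_k+R_k,\qquad\|R_k\|_N\le C\delta^2,\quad\|R_k\|_2\le C.\tag{19}$$

Moving the rotation from $\Pi$ to $Z$ inside the trace gives

$$\partial_\Omega^2p_k=k\operatorname{Tr}\big(X^{k-1}[[Z,\Omega],\Omega]\big)+k\sum_{j+l=k-2}\operatorname{Tr}\big(X^j[Z,\Omega]X^l[Z,\Omega]\big).$$

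Sum over $\Omega$ with (13). The first trace becomes $-2(n-2)p_k$. The trace labeled by $(j,l)$ becomes $2(p_jp_l-p_{j+1}p_{l+1})-2(-1)^l(p_k+p_{k-2})$. Therefore, for even $k$,

$$-\mathcal Lp_k=2k\Big[(n-1)p_k+p_{k-2}-\sum_{j+l=k-2}(p_jp_l-p_{j+1}p_{l+1})\Big].\tag{20}$$

The left side has mean zero, and the traces have bounded covariances by (18). Induction on $k$ gives $\mathbb Ep_k=n\mu_k+O(1)$, where $\mu_0=f$, the odd $\mu_k$ vanish, and

$$\mu_k=\sum_{j+l=k-2}(\mu_j\mu_l-\mu_{j+1}\mu_{l+1}).$$

The series $w(t)=\sum_{k\ge1}\mu_kt^k$ thus obeys $w+w^2=t^2(w+f)^2$. Solving this quadratic equation gives

$$1+2w-2t^2(w+f)=\sqrt{1-4r^2t^2}.\tag{21}$$

Now expand (20) around the means:

$$-\mathcal L\tilde p_k=2nk\Big[\tilde p_k-2\sum_{j+l=k-2}(\mu_j\tilde p_l-\mu_{j+1}\tilde p_{l+1})\Big]+R_k'.$$

The remainder $R_k'$ is a linear combination, with bounded coefficients, of the $\tilde p_j$ and of centered products $\tilde p_j\tilde p_l$. By (18) it satisfies the bounds in (19).

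By (21), the square bracket is the coefficient of $t^k$ in $\sqrt{1-4r^2t^2}\,\sum_j\tilde p_jt^j$. Up to remainders, $-\mathcal L/(2n)$ therefore acts on centered traces by sending an even polynomial $g$ to the polynomial part at infinity of $\sqrt{x^2-4r^2}\,g'(x)$. In the variable $x=z+r^2/z$ we have $\sqrt{x^2-4r^2}\,\partial_x=z\partial_z$, and

$$z\partial_zT_k=kT_k-2k(r^2/z)^k.$$

The last term vanishes at infinity, so the polynomial part is $kT_k$. This proves (19).

*Two eigenstates*.—The second estimate couples two arbitrary eigenstates. For even $k,l\ge2$ and $q=q_{\sigma\tau}$, we claim that

$$\Gamma\big(F_k(\sigma),F_l(\tau)\big)=4nk^2(r^2q)^k\,\mathbf 1_{k=l}+R_{kl},\qquad|\mathbb ER_{kl}|\le C,\quad\|R_{kl}\|_N\le C\delta.\tag{22}$$

Covariances of this diagonal form are familiar from second-order freeness [18] and from overlapping random matrices [19]. What we need is the uniform bound in $L^N$.

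Put $V_k(\sigma)=[T_k'(X_\sigma),Z_\sigma]$, which is antisymmetric. By (13) and (17), the left side of (22) equals $-2\operatorname{Tr}V_k(\sigma)V_l(\tau)$. Each $V_k$ is a $C$-Lipschitz function of $M$ in Hilbert–Schmidt norm. Moreover $|V_k|_{\rm HS}\le C|X|_{\rm HS}$, because $T_k'(0)=0$. The gradient of the left side is thus at most $C(|X_\sigma|_{\rm HS}+|X_\tau|_{\rm HS})$. By (14) and (16), its fluctuation in $L^N$ is at most $C\delta$. It remains to compute its mean.

Let $a=\Pi-f$. This matrix is traceless and satisfies $a^2=(1-2f)a+r^2$. Factor $1+tfZ$ out of $1-taZ$ and use $Z(1+tfZ)^{-1}=(Z-tf)/(1-t^2f^2)$. For small $t$ this gives

$$\det(1-taZ)=(1-t^2f^2)^{N-2N_A}\,{\det}_{\operatorname{ran}\Pi}(1-tX+r^2t^2).$$

Since $-\log(1-tx+r^2t^2)=\sum_kT_k(x)t^k/k$, the function $F_k$ differs from $\operatorname{Tr}(aZ)^k$ by a constant. Differentiation gives $V_k=k[(aZ)^k-(Za)^k]$. Using invariance of the trace under transposition, we obtain

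$$\Gamma\big(F_k(\sigma),F_l(\tau)\big)=4kl\operatorname{Tr}\big[(aZ_\sigma)^k(Z_\tau a)^l-(aZ_\sigma)^k(aZ_\tau)^l\big].\tag{23}$$

Call a nonempty product $W$ *alternating* if its factors alternate between $a$ and deterministic traceless matrices of bounded operator norm. Such a product satisfies

$$\mathbb E\operatorname{Tr}W=O(1).\tag{24}$$

This is a quantitative form of asymptotic freeness. We recall its Schwinger–Dyson proof (cf. [16, Sec. 5.4]), which is an induction on the length. Length one is trivial. If the length is odd and at least three, use cyclicity to multiply the last factor into the first, and split the result into its traceless and scalar parts. This leaves shorter alternating products.

If the length is even, we may assume $W=aB_1\cdots aB_j$. By (13), the quantity $\sum_\Omega\partial_\Omega\operatorname{Tr}(\Omega W)$ is a signed sum of the terms

$$\operatorname{Tr}(W_1^\intercal W_2)-\operatorname{Tr}W_1\operatorname{Tr}W_2$$

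over the splittings $W=W_1W_2$ with $W_2$ nonempty. This sum has mean zero, and its single traces are $O(n)$. The splitting with empty $W_1$ contributes the product $n\operatorname{Tr}W$. Every other product has mean $O(1)$: its two factors have bounded means by induction, and bounded variances by (14), since their gradients are $O(\sqrt n)$. Hence $n\,\mathbb E\operatorname{Tr}W=O(n)$, which is (24).

The second product in (23) is alternating. In the middle of the first, write $Z_\sigma Z_\tau=q+B$ with $B$ traceless, and then use the formula for $a^2$. This gives

$$(aZ_\sigma)^k(Z_\tau a)^l=r^2q\,(aZ_\sigma)^{k-1}(Z_\tau a)^{l-1}+\text{alternating products},$$

with bounded coefficients. On iterating, the only term that is not alternating is the scalar $(r^2q)^k$, and it occurs only if $k=l$. Together with (24), this proves (22).

*Relation to spin glasses*.—We now expand the entropy in Chebyshev modes. With $\rho=f/(1-f)$ we have $1\pm2r\cos\theta=(1-f)|1\pm\sqrt\rho\,e^{{\rm i}\theta}|^2$. Since $s'=-\operatorname{artanh}$, it follows that

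$$\partial_\theta s(2r\cos\theta)=4r\sin\theta\sum_{j\ \rm odd}\frac{\rho^{j/2}}j\cos j\theta=\sum_{m\ge1}2\rho^m\Big(\frac{1-f}{2m-1}-\frac f{2m+1}\Big)\sin2m\theta.$$

At $f=\frac12$ these series are understood in $L^2$. Integration produces the coefficients (3):

$$s(2r\cos\theta)={\rm const}-\sum_{m\ge1}\frac{2\gamma_m}{\sqrt m}\cos2m\theta.\tag{25}$$

Let $s_K$ be the series (2) truncated at $m=K$. Define $Y^K_\sigma$ and $\gamma_m^K$ by using $s_K$ in place of $s$, with $Y^K_\sigma$ again centered. Let $G^K=\sum_m\gamma_m^KG^{(m)}$, with covariance function $\xi^K$. For $g=s_{K'}-s_K$ with $K<K'\le\infty$, the Cauchy–Schwarz inequality gives

$$(1-x^2)g'(x)^2\le(1-x^2)\sum_{m>K}x^{4m-2}\sum_{m>K}\frac1{(2m-1)^2}\le\frac{x^2}K\qquad(|x|<1).$$

Apply (14), (16) and (17) for finite $K'$, and then let $K'\to\infty$. Since (2) converges uniformly, we get

$$\|Y_\sigma-Y_\sigma^K\|_N\le C_0\delta/\sqrt K,\qquad\|Y_\sigma-Y_\sigma^K\|_2\le C_0f/\sqrt K.\tag{26}$$

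At $x=2r\cos\theta$ we also have

$$|\partial_\theta g|^2=(4r^2-x^2)g'(x)^2\le4r^2(1-x^2)g'(x)^2\le16f^2/K.$$

Parseval's identity then gives $\sum_m(\gamma_m-\gamma_m^K)^2\le16f^2/K$. By (15), (26) and the Gaussian moment bound,

$$\mathbb E\max_\sigma|Y_\sigma-Y_\sigma^K|+\mathbb E\max_\sigma|G_\sigma-G_\sigma^K|\le C_0\delta/\sqrt K.\tag{27}$$

Now fix $K$, on which $C$ may depend, and write $Y_\sigma^K=\sum_{m\le K}\alpha_mF_{2m}(\sigma)$. The $\alpha_m$ are bounded uniformly in $f$, because the $T_k$ are monic with bounded coefficients. From $T_k(2r\cos\theta)=2r^k\cos k\theta$ we read off $\gamma_m^K=-2\sqrt m\,\alpha_mr^{2m}$. Set

$$U_\sigma=\sum_{m\le K}\frac{\alpha_m}{4nm}F_{2m}(\sigma),\qquad\varepsilon_\sigma=Y_\sigma^K+\mathcal LU_\sigma,\qquad\varepsilon_{\sigma\tau}=\Gamma(U_\sigma,Y_\tau^K)-\xi^K(q_{\sigma\tau}).$$

Equations (19), (22) and (15) give

$$\mathbb E\max_\sigma|\varepsilon_\sigma|\le C\delta^2/N\le C,\qquad\mathbb E\max_{\sigma,\tau}|\varepsilon_{\sigma\tau}|\le C\delta/N.\tag{28}$$

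Let $\Phi=\Phi_{\lambda,b}$ with $\lambda<\infty$. Its first derivatives $\Phi_\sigma$ form a probability vector. Its second derivatives $\Phi_{\sigma\tau}=\lambda(\Phi_\sigma\mathbf 1_{\sigma=\tau}-\Phi_\sigma\Phi_\tau)$ satisfy $\sum_{\sigma,\tau}|\Phi_{\sigma\tau}|\le2\lambda$. Take $G^K$ independent of $M$ and consider

$$\psi(t)=\mathbb E\,\Phi\big(\sqrt t\,Y^K+\sqrt{1-t}\,G^K\big).$$

In $\psi'(t)$, substitute $Y_\sigma^K=-\mathcal LU_\sigma+\varepsilon_\sigma$. Integrating by parts both on $SO(n)$ and in the Gaussian variables gives

$$\psi'(t)=\frac12\sum_{\sigma,\tau}\mathbb E[\Phi_{\sigma\tau}\varepsilon_{\sigma\tau}]+\frac1{2\sqrt t}\sum_\sigma\mathbb E[\Phi_\sigma\varepsilon_\sigma].$$

By (28), we conclude that

$$|\mathbb E\Phi(Y^K)-\mathbb E\Phi(G^K)|\le C(1+\lambda\delta/N).$$

For $\lambda\le\lambda_0=N/\sqrt\delta$, the right side is at most $C\sqrt\delta$. For $\lambda_0<\lambda\le\infty$, both $\Phi_{\lambda,b}$ and $\Phi_{\lambda_0,b}$ lie between $\Phi_{\infty,b}$ and $\Phi_{\infty,b}+\sqrt\delta\log2$. The bound $C\sqrt\delta$ therefore holds for all $\lambda$.

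The function $\Phi$ is 1-Lipschitz in the maximum norm, and each $Y_\sigma^K$ is $C\sqrt N$-Lipschitz in $M$ by (17). Hence $\Phi(Y^K)$ has variance at most $C$, by (14). Adding the truncation error (27), we obtain

$$\mathbb E\,|\Phi(Y)-\mathbb E\Phi(G)|\le C_0\delta/\sqrt K+C\sqrt\delta.$$

The same argument applies to $-Y$, with $-U$ in place of $U$. Letting first $\delta\to\infty$ and then $K\to\infty$ proves (12).

For the covariance, the bounds on $\|R_k\|_2$ and $\mathbb ER_{kl}$ give

$$\mathbb E[Y^K_\sigma Y^K_\tau]=\mathbb E\,\Gamma(U_\sigma,Y_\tau^K)+\mathbb E[\varepsilon_\sigma Y_\tau^K]=\xi^K(q_{\sigma\tau})+O(1/N).$$

By (26) and the bound on $\gamma_m-\gamma_m^K$, removing the truncation costs at most $C_0f^2/\sqrt K$. Since $1/N=f^2/\delta^2$, this proves (4).

*Extremal entropies*.—We use the Parisi formula, proved by Talagrand [20] and stated with a random field in [21, Sec. 1]. For fixed $f$ and independent $\omega_i$ with law $\nu$, it reads

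$$\frac1N\mathbb E\log\sum_\sigma\exp\Big(\beta\sqrt NG_\sigma+\frac t2\sum_i\omega_i\sigma_i\Big)\to\phi_f(\beta,t).\tag{29}$$

We also use that the first four $x$-derivatives of $v_\zeta$ are bounded by absolute constants [21, Lemma 2].

It is enough to know (29) for finite even mixtures. Indeed, the left side is Lipschitz in $(\gamma_m)\in\ell^2$, uniformly in $N$. By the derivative bounds, dropping the terms $m>K$ changes the right side by at most $C_0\beta^2\sum_{m>K}m\gamma_m^2$, which tends to zero.

At $t=0$ and $\beta>0$, the left side of (29) divided by $\beta$ exceeds $N^{-1/2}\mathbb E\max_\sigma G_\sigma$ by an amount between $0$ and $(\log2)/\beta$. Thus

$$\frac{\mathbb E\max_\sigma G_\sigma}{f\sqrt N}\to\frac{\mathcal P_f}f.$$

This convergence is uniform in $f$. The left side is Lipschitz in $(\gamma_m/f)\in\ell^2$, uniformly in $N$, and $f\mapsto(\gamma_m/f)$ extends continuously to $[0,\frac12]$ with value $(\frac12,0,0,\dots)$ at $f=0$. Equation (12) with $\lambda=\infty$ and $b=0$ now gives

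$$\max_\sigma(\pm Y_\sigma)=\mathcal P_f\sqrt N+o(f\sqrt N).$$

Next, $1-q^2\le1-q^{2m}\le m(1-q^2)$ implies

$$\xi_f(1)(1-q^2)\le\xi_f(1)-\xi_f(q)\le\tfrac12\xi_f'(1)(1-q^2).$$

The mean square increments of $G$ thus lie between those of two Sherrington–Kirkpatrick fields. By the Sudakov–Fernique inequality [12], so does the expected maximum, which is (7). The lower bound in (7) shows that $\mathcal P_f/f$ stays away from zero, and (6) follows.

*Counting eigenstates*.—Let $N_A/N\to f>0$. By the continuity just noted, we may use the limiting value of $f$ in $G$.

We first show that $\phi_f$ is differentiable on $\mathbb R^2$, following the idea of Panchenko [22]. Let a dot denote $\partial/\partial(\beta^2)$, and differentiate the equation for $v$. In the time variable $\xi_f'(q)$, which has a finite range, the functions $\dot v$, $\dot v_x$, $\dot v_{xx}$ and $\ddot v$ solve linear parabolic equations with zero terminal data. Their coefficients and sources involve only the first four $x$-derivatives of $v$ and the earlier functions in this list. The maximum principle bounds them in turn, uniformly in $\zeta$ and locally uniformly in $\beta$.

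The expression in braces in (5) therefore has a locally bounded Hessian in $(\beta,t)$, uniformly in $\zeta$. Its infimum $\phi_f$ is locally semiconcave. It is also convex by (29), and hence differentiable.

For $\beta\ne0$, condition on the $\omega_i$ and apply (12) with $\lambda=|\beta|\sqrt N$ and $b_\sigma=tE_\sigma/\lambda$. The law of $G$ is permutation invariant. The Gaussian free energy thus depends on the $\omega_i$ only through their empirical law, and it is $|t|/2$-Lipschitz in the Wasserstein-1 distance. With (29), we obtain

$$\frac1N\log\sum_\sigma\exp\big(\beta\sqrt NY_\sigma+tE_\sigma\big)\to\phi_f(\beta,t).\tag{30}$$

The case $\beta=0$ is immediate, and at $t=0$ no assumption on the energies is needed.

Every subsequence has a further subsequence along which (30) holds almost surely for all rational $(\beta,t)$, and then for all real ones by convexity. Along it, the Gärtner–Ellis theorem [23, Thm. 2.3.6] applies, since the limit is finite and differentiable. The uniform measure on the points $(Y_\sigma/\sqrt N,E_\sigma/N)$ therefore satisfies a large deviation principle with speed $N$ and good rate function $\log2-\Sigma_f(u,e)$.

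Suppose that $\Sigma_f(u,e)>-\infty$. By the lower bound, every ball around $(u,e)$ eventually contains a point, and so has mass at least $2^{-N}$. The upper bound and upper semicontinuity then force $\Sigma_f(u,e)\ge0$. Thus $\Sigma_f=-\infty$ outside $\mathcal K_f$, and any closed set disjoint from $\mathcal K_f$ eventually contains no point. These two facts give the Hausdorff convergence.

If an open convex set meets $\mathcal K_f$, the concave function $\Sigma_f$ has the same supremum on the set and on its closure. This gives the count stated after (10). The same argument in one variable, at $t=0$, proves (8), because $\Sigma_f(u)$ is even, concave and finite for $|u|\le\mathcal P_f$.

To prove (9), put $\beta_c=1/(\sqrt2\gamma_1)$ and $\phi_{\rm ann}(\beta)=\log2+\beta^2\xi_f(1)/2$. From $2m+1-4fm\le m(3-4f)$ and $f\le\frac12$ we get

$$\frac{\gamma_m^2}{\gamma_1^2}\le\frac{9m}{(4m^2-1)^2}\le\frac1{m(2m-1)}.$$

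Comparing with (2) term by term gives $\beta^2\xi_f(q)\le\log2-s(q)$ for $0\le\beta\le\beta_c$. At most $e^{Ns(q)}$ configurations have overlap $q$ with a given one. The partition function $\mathcal Z=\sum_\sigma e^{\beta\sqrt NG_\sigma}$ therefore satisfies $\mathbb E\mathcal Z^2\le(N+1)(\mathbb E\mathcal Z)^2$. The Paley–Zygmund inequality and Gaussian concentration of $\log\mathcal Z$ yield $\phi_f(\beta,0)=\phi_{\rm ann}(\beta)$ in this range.

For $\beta>\beta_c$, insert $\zeta=\mathbf 1_{[q,1]}$ in (5). With a standard normal variable $\eta$, this gives

$$\begin{aligned}\phi_f(\beta,0)-\phi_{\rm ann}(\beta)&\le\mathbb E\log\cosh\Big(\beta\eta\sqrt{\xi_f'(q)}\Big)-\frac{\beta^2}2\big[\xi_f(q)+(1-q)\xi_f'(q)\big]\\&=\frac{\beta^2}{4\beta_c^2}\Big(1-\frac{\beta^2}{\beta_c^2}\Big)q^2+O_\beta(q^3),\end{aligned}$$

which is negative for small $q>0$.

Now take $\beta=u/\xi_f(1)$ in (8). If $u\le u_c$, then $\beta\le\beta_c$ and $\partial_\beta\phi_f(\beta,0)=u$. This $\beta$ is then a minimizer, and equality holds in (9). If $u>u_c$, the same choice gives strict inequality.

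*Small subsystems*.—Finally, let $N_A\to\infty$ and $\delta\to0$. By (2), the deficit $D_\sigma=N_A\log2-S_A(\sigma)$ satisfies $0\le D_\sigma\le\sum_jx_j^2$. Its mean is at most $\delta^2$, which proves the first half of (11).

For the second half we align the signs $\sigma_i$ with a one-body observable, as in [10], and then optimize over the observable. Equip real antisymmetric $2N_A\times2N_A$ matrices with the inner product $\langle B,B'\rangle=\frac12\operatorname{Tr}B^\intercal B'$ and its norm $|B|$.

The relevant columns of $M$ have the law of $W(W^\intercal W)^{-1/2}$, where $W$ is a $2N\times2N_A$ standard Gaussian matrix. Moreover $W^\intercal W/(2N)\to1$ in operator norm. Denote the rows of $W$ by $w_1,w_1',\dots,w_N,w_N'$. Up to multiplication on both sides by a matrix $1+o(1)$ that does not depend on $\sigma$, the block $-[J_\sigma]_A$ equals

$$A_\sigma=\frac1{2N}\sum_i\sigma_i\big(w_iw_i'^\intercal-w_i'w_i^\intercal\big),\qquad\text{and}\qquad\max_\sigma\langle A_\sigma,B\rangle=\frac1{2N}\sum_i|w_i^\intercal Bw_i'|.$$

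Symmetrization and the contraction inequality [24, Lemma 6.3 and Thm. 4.12] control the deviation of the last sum from its mean. The expected supremum of this deviation over $|B|\le1$ is at most $C_0\mathbb E|A_\sigma|\le C_0\delta$.

If $B$ has eigenvalues $\pm{\rm i}\sqrt{y_j}$, conditioning on $w_i'$ shows that the mean is $\pi^{-1/2}\mathbb E\sqrt{Q}$. Here $Q=\sum_jy_j\eta_j$, with independent standard exponential variables $\eta_j$. Consequently there is a random $\epsilon\to0$ such that

$$\Big|\max_\sigma\langle[J_\sigma]_A,B\rangle-\pi^{-1/2}\,\mathbb E\sqrt Q\Big|\le\epsilon|B|\qquad\text{for all }B.\tag{31}$$

Choose $y_j=1/N_A$, so that $|B|=1$ and $\mathbb E\sqrt Q\to1$. Some eigenstate then has $\sum_jx_j^2\ge1/\pi-o(1)$. By (2), its deficit is at least $1/(2\pi)-o(1)$.

For the converse we must control the higher terms in (2). Put $Q_1=\sum_jy_j$ and $Q_2=\sum_jy_j^2$. For $t\ge0$, comparison of Taylor coefficients gives $e^{tQ_1}-\prod_j(1+ty_j)\ge t^2Q_2/2$. Since $\mathbb Ee^{-tQ}=\prod_j(1+ty_j)^{-1}$, it follows that

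$$\mathbb Ee^{-tQ}-e^{-tQ_1}\ge\tfrac12t^2Q_2\,e^{-2tQ_1}.$$

Insert this in $\sqrt x=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-tx})t^{-3/2}dt$ to obtain

$$\mathbb E\sqrt Q\le\sqrt{Q_1}-\frac{Q_2}{8(2Q_1)^{3/2}}.\tag{32}$$

Take any $\sigma$ with $[J_\sigma]_A\neq0$, and choose $B=[J_\sigma]_A$ in (31), so that $y_j=x_j^2$. With $z=\sqrt{\pi Q_1}$ and $\kappa=1+\sqrt\pi\epsilon$, equations (31) and (32) give

$$0\le Q_2\le\frac{16\sqrt2}{\pi^2}z^4(\kappa-z).$$

In particular $z\le\kappa$. With probability tending to one we have $\kappa\le1.02$, and then $x_j^2\le\frac13$ and $2\sqrt2z^3/\pi\le1$. For $x^2\le\frac13$, equation (2) gives $\log2-s(x)\le x^2/2+x^4/8$. Therefore

$$D_\sigma\le\frac{Q_1}2+\frac{Q_2}8\le\frac{z^2+2z(\kappa-z)}{2\pi}\le\frac{\kappa^2}{2\pi}$$

for all $\sigma$ simultaneously. This completes the proof of (11).

*Discussion*.—Equations (6) and (11) give the largest and smallest eigenstate entanglement entropies of a nondegenerate $O(2N)$-invariant random quadratic Hamiltonian, for growing subsystems on either side of the scale $\sqrt N$. They add several features to the picture in [4]. (a) At fixed $f$, a given eigenstate lies within $O(1)$ of the Gaussian Page curve, while the whole eigenbasis spans a symmetric band of half-width $\mathcal P_f\sqrt N$. (b) The individual terms of the variance series have a meaning: $\gamma_m$ is the strength of a $2m$-spin interaction between occupation numbers. The dominance of the first term, noticed in [4], says that this spin glass is close to the Sherrington–Kirkpatrick model, and it explains why the bounds (7) are so close. (c) The dependence between eigenstates matters at leading order. Independent Gaussian entropies with the same variance would give the coefficient $\sqrt{2\xi_f(1)\log2}$, which is about $0.199$ at $f=\frac12$ and is excluded by (7). (d) The count of atypical eigenstates departs from the Gaussian law at $u_c$, which is fixed by the variance and its first summand alone.

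We have not treated the window in which $N_A/\sqrt N$ tends to a positive constant. There, the quadratic part of the deficit is a sum of about $2N_A^2$ squared linear forms in $\sigma$. This suggests a crossover described by a Hopfield model with an extensive number of patterns, but we have no proof. Our arguments also rely on the Haar distribution of $M$. It remains to find the analogue of (6) for number-conserving Hamiltonians at fixed filling, and to decide whether (6) persists for non-Gaussian independent couplings.
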